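\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Age of Information of Fixed-length Updates\\ over Many Hops with Non-preemptive Priority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Information tells how old the newest status update at a monitor is. Updates that travel far can be given priority, but a non-preemptive node still makes them wait for the packet in service. We ask what this blocking costs per hop on a long path. Poisson updates of fixed length cross $N$ identical lossless nodes, each shared with independent one-hop Poisson traffic with light-tailed service times. At the first node, the blocking grows with the update rate. We prove that, at every stable load, the mean age per hop nevertheless converges to the mean per-hop delay of an update that travels alone. For saturated nodes we obtain the exact age distribution. It shows that the long-path cost jumps at the stability boundary, where the one-hop cost is continuous. Finally, for exponential low-priority service and any stable load, there are arbitrarily long paths on which holding updates at the source and releasing them in batches lowers the mean age.
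\end{abstract}

\section{Introduction}
\label{sec:intro}

The \textit{Age of Information} (AoI) \cite{kaul} is the time since the generation of the newest update that a monitor holds, and the \textit{Peak Age of Information} (PAoI) is its value just before a delivery. Both guide the design of tracking and control applications. The updates of such applications may need many relays, as in satellite constellations \cite{leo}, and they share each relay with local traffic.

Vikhrova \textit{et al.} \cite{source} protect relayed updates by giving them non-preemptive priority over local traffic. They treat two hops, one of them with priorities, and point to $N$ hops as an extension. Such priority does not isolate the updates. An update is \textit{blocked} by the low-priority packet in service. Moreover, low-priority packets pile up while an update is served, and then block the updates behind it. At one node this feedback multiplies the mean blocking time by $1/(1-\rho_1)$, where $\rho_1$ is the load of the updates. If every node of a long path works in this way, is this factor paid at every hop?

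We show that it is not, for Poisson updates with a fixed service time $b_1$ and independent, light-tailed, one-hop Poisson cross traffic. Let $\rho_2$ be the cross load at each node and $\tilde b_2$ the mean residual service time of a cross packet. The AoI $\Delta_N$ after $N$ hops satisfies
\begin{equation}
\label{eq:main}
\lim_{N\to\infty}\frac{\E[\Delta_N]}{N}=
\begin{cases}
b_1+\rho_2\tilde b_2, & \rho_1+\rho_2<1,\\
b_1+\tilde b_2, & \text{saturated nodes.}
\end{cases}
\end{equation}
The stable limit does not depend on the update rate, although no update is dropped. The mechanism is that blocked updates gather into convoys, which are seldom caught in the backlog left by the convoy ahead. The proof starts from an exact identity for the blocking time, which gives a stochastic lower bound on the AoI for every $N$.

Convoys can also be formed at the source. Batching keeps the mean AoI within $O(\sqrt{N\log N})$ of $N(b_1+\rho_2\tilde b_2)$ at any stable load. For exponential cross service, we prove that immediate release is worse than batching by more than $N^{0.58}$ for infinitely many $N$.

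Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. The results are derived in Section~\ref{sec:analysis} and evaluated in Section~\ref{sec:num}. Section~\ref{sec:concl} lists what remains open.

\section{Related works}
\label{sec:related}

The closest work is \cite{source}. Its analysis assumes that an update that finds no other update at the priority node meets a cross packet with probability $\rho_2$. In our model, the resulting blocking time is a lower bound at every node, and its mean is attained on average along a long path. The mean PAoI of a single priority node is studied in \cite{xu}, and the PAoI distribution of two queues without priorities in \cite{edge}. For many exponential nodes with cross traffic, \cite{leo} gives bounds and approximations of the mean AoI.

For long paths, network calculus gives delay bounds under several schedulers, including priorities \cite{long}. Bonald \textit{et al.} \cite{bonald} conjecture that priority flows in non-preemptive networks remain no worse than Poisson flows of maximum-size packets. Neither work identifies the limit \eqref{eq:main}. Clustering in tandems is studied in \cite{bambos,legall} for customers whose service times are related across nodes. Here all updates are identical, and the clusters are caused by a second class whose queue reacts to them.

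The age is a sum of independent per-hop terms in preemptive memoryless lines and in lines with renewal sampling \cite{yates,kaswan}. Our formula for saturated nodes combines this idea with the vacation decomposition of \cite{doshi}. The main difficulty lies in the stable case, where the hops are dependent. Finally, waiting before taking a sample can lower the age \cite{sun}. Our batching result is different, since the sampling times are unchanged and the samples are only held back.

\section{System model}
\label{sec:model}

We connect $N$ copies of the priority node of \cite{source} in series. We omit the exponential relay placed before it in \cite{source}, whose output is again Poisson. Updates are generated at the points $t_n$, $n\in\mathbb{Z}$, of a Poisson process with rate $\lambda_1>0$. Each needs the same time $b_1>0$ at every node.

Each node also receives its own Poisson stream of \textit{cross packets} with rate $\lambda_2>0$, which leave after that node. Their service times are copies of $S>0$, with $\E[e^{\kappa S}]<\infty$ for some $\kappa>0$. All streams and service times are independent. Let $b_2=\E[S]$. The residual service time $\tilde S$ has density $\Pp\{S>z\}/b_2$, mean $\tilde b_2=\E[S^2]/2b_2$ and Laplace--Stieltjes Transform (LST) $\tilde\beta_2(s)$.

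Buffers are infinite and each class is served First Come First Serve (FCFS). Updates have non-preemptive priority, also when they arrive exactly at a service completion. Put $\rho_j=\lambda_jb_j$. Except where nodes are called saturated, we assume $\rho=\rho_1+\rho_2<1$ and take the steady state of Loynes \cite{loynes}: the workload just before $t$ is the supremum over $z\ge0$ of the work brought in $[t-z,t)$ minus $z$.

Let $T_{N,n}$ be the system delay of update $n$ and $Y_n=t_n-t_{n-1}$. Unless stated otherwise we take $t_0=0$, so that the system is stationary in $n$. The delay is $T_N=T_{N,0}$, the PAoI is $A_N=Y_0+T_N$, and by \cite{kaul}
\begin{equation}
\label{eq:meanage}
\E[\Delta_N]=\lambda_1^{-1}+\lambda_1\E[Y_0T_N].
\end{equation}
The age at time $z$ is at most $z$ exactly when the first update generated after time $0$ has been delivered. So, in the time-stationary system labelled by $t_{-1}<0\le t_0$, the AoI has the law of the delivery time of update $0$. We call this the \textit{age labelling}.

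We describe update $n$ at \textit{stage} $k$ by a \textit{position} $x_n^k$. Let
\begin{equation}
\label{eq:x0}
x_n^0=\sup_{j\le n}\,(t_j-jb_1),
\end{equation}
and for $k\ge1$ let $x_n^k+(n+k-1)b_1$ be the start of its service at node $k$. Update $0$ is delivered at $x_0^N+Nb_1$. Without cross traffic, $x_n^k=x_n^0$ for all $k$. The metrics are then those of an $M/D/1$ queue increased by $(N-1)b_1$, and we denote them by $\Delta_N^\circ$, $A_N^\circ$ and $T_N^\circ$.

A sequence $(x_n)$ is \textit{admissible} if it is non-decreasing and $x_n/n\to\gamma=\lambda_1^{-1}-b_1$ as $|n|\to\infty$. This holds almost surely for $x^0$. With $a=\rho_2b_1/(1-\rho_2)$, stability is equivalent to $a<\gamma$, and we fix numbers
\[
a<u<v<\gamma .
\]
Let $\F_k$ be generated by the source and the cross traffic of nodes $1,\dots,k$. Positive constants $c,C$ may change from line to line. They depend only on $u$, $v$ and the traffic parameters, unless a subscript shows otherwise. Table~\ref{tab:not} collects the notation.

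\begin{table}[t]
\centering
\caption{List of notations}
\label{tab:not}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Definition}\\
\hline
$r=\rho_2\tilde b_2$ & Mean blocking time of a lone update\\
$x_n^k$ & Position of update $n$ at stage $k$\\
$\gamma$ & Mean distance between consecutive positions\\
$a$ & Mean time to clear the backlog left by an update\\
$R(y)$ & Blocking time at position $y$\\
$e_n^k$ & Mean blocking at node $k+1$ given $\F_k$, minus $r$\\
$X_N$ & Total mean excess $\sum_{k<N}\E[e_0^k]$\\
$\Delta_N$, $A_N$, $T_N$ & AoI, PAoI and system delay after $N$ hops\\
\hline
\end{tabular}
\end{table}

\section{Analysis}
\label{sec:analysis}

\subsection{Blocking at one node}

Fix an admissible $x$, and consider a node at which update $n$ arrives at $x_n+nb_1$. Given $\F_{k-1}$, node $k\ge2$ has this form with $x=x^{k-1}$, after a shift of its clock. So does node $1$ with $x=x^0$. Indeed, postponing the arrivals to $x_n^0+nb_1$ does not change its schedule, since a postponed update is still present when its predecessor finishes.

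Suppose for a moment that the priority is preemptive-resume. Update $n$ then occupies exactly the slot $[x_n+nb_1,\,x_n+(n+1)b_1)$. Contract each slot to the point $x_n$. In this \textit{reduced time} the cross packets form an ordinary FCFS queue with load $\rho_2/(1-\rho_1)<1$. It receives \textit{regular} packets at Poisson rate $\lambda_2$, and an independent Poisson$(\lambda_2b_1)$ batch of \textit{extra} packets at each $x_n$. A reduced interval of length $z$ that contains $j$ updates brings the cross traffic of a real interval of length $z+jb_1$.

Let $R(y)$ be the residual time at $y$ of a service begun strictly before $y$, or zero if there is none. Move each slot from $x_n$ to $x_n+R(x_n)$. This only reorders work between the start and the end of one cross packet. It creates no idling, starts no update before its arrival, and starts no cross packet while an update waits. It is therefore the non-preemptive schedule, and
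\begin{equation}
\label{eq:step}
x_n^{k+1}=x_n^k+R(x_n^k),
\end{equation}
where $R$ belongs to node $k+1$. The map $y\mapsto y+R(y)$ is non-decreasing, and equal positions remain equal. A maximal set of updates with one position is a \textit{convoy}, and its first update is its \textit{head}.

The length of a service is independent of all arrival times and of earlier services. Hence the mean number of service starts in a unit interval is bounded by a constant, by comparison with a renewal process. Summing over the unit intervals before $y$ gives
\begin{equation}
\label{eq:tail}
\Pp\{R(y)>z\}\le C\sum_{i\ge0}\Pp\{S>z+i\}\le Ce^{-\kappa z},
\end{equation}
uniformly in $x$ and $y$. By the Borel--Cantelli lemma, every $x^k$ is admissible.

A service in progress at $y$ falls under one of two cases.
\begin{itemize}
\item[B1:] Its busy period in the reduced queue was opened by a regular packet.
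\item[B2:] Its busy period was opened by an extra packet.
\end{itemize}

\paragraph{Case B1}
We show that the service starts of this type have intensity exactly $\lambda_2$, whatever $x$ is. Let $\Lambda(I)$ count all cross arrivals in a reduced interval $I$. Let $\Sigma_j$ be the partial sums of independent copies of $S$, with $\Sigma_0=0$. By Loynes' formula, the queue is empty just before $y$ with probability
\[
\pi(y)=\Pp\{\Lambda((y-\Sigma_j,y))<j\ \text{ for all } j\ge1\}.
\]
A busy period opened by one packet at $y$ has an $(i+1)$-th start, at $y+\Sigma_i$, exactly when $\Lambda((y,y+\Sigma_l])\ge l$ for $1\le l\le i$. Call this event $E_i(y)$. It is independent of the traffic before $y$. Since regular packets are Poisson, the intensity of B1 starts at $z$ is
\begin{equation}
\label{eq:intensity}
\lambda_2\sum_{i\ge0}\E\big[\pi(z-\Sigma_i)\,\mathbf{1}_{E_i(z-\Sigma_i)}\big].
\end{equation}

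Put $U_j=\Lambda((z-\Sigma_j,z])-j$ for $j\ge0$. For almost every $z$, almost surely no arrival falls on a point $z-\Sigma_j$. In term $i$ of \eqref{eq:intensity}, reverse the order of the first $i$ service times and use the later ones to express $\pi$. The event $E_i$ becomes $\{U_i\ge U_j \text{ for } j<i\}$, and the event in $\pi$ becomes $\{U_j<U_i\text{ for }j>i\}$. So term $i$ is the probability that $i$ is the last index at which $U$ is maximal. Since $U_j/j\to\rho_2/(1-\rho_1)-1<0$, this index exists, and the terms sum to one. Splitting a walk at its maximum is a classical device of fluctuation theory, see \cite{takacs}.

At most one service covers $y$, and its length is independent of its start. Therefore
\begin{equation}
\label{eq:identity}
\Pp\{R(y)>z,\ \mathrm{B1}\}=\lambda_2\int_z^\infty\Pp\{S>w\}\,dw,\quad z\ge0 .
\end{equation}
Integrating over $z$, with $r=\rho_2\tilde b_2$, we get
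\begin{equation}
\label{eq:excess}
\E[R(x_n)]=r+e_n,\quad e_n=\E[R(x_n)\mathbf{1}_{\mathrm{B2}}]\in[0,C].
\end{equation}
We call $e_n$ the \textit{excess}, and write $e_n^k$ when $x=x^k$.

\paragraph{Case B2}
Suppose that, for some $L\ge0$,
\begin{equation}
\label{eq:clear}
x_n-x_j\ge\max\{u(n-j),L\}\quad\text{for all } j<n .
\end{equation}
If B2 holds at $x_n$, then for some head $j<n$ the work brought in $[x_j,x_n)$ exceeds $z=x_n-x_j$. The real length of this interval is at most $(1+b_1/u)z$, and $\rho_2(1+b_1/u)<1$ because $u>a$. By the Chernoff bound the event has probability at most $e^{-cz}$. Summing over $j$, and using \eqref{eq:tail} with the Cauchy--Schwarz inequality, we find that \eqref{eq:clear} implies
\begin{equation}
\label{eq:wake}
e_n\le Ce^{-cL}.
\end{equation}

\subsection{Lower bound and saturated nodes}

The right side of \eqref{eq:identity} is the tail of a variable $V$ with LST
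\[
\nu(s)=1-\rho_2+\rho_2\tilde\beta_2(s).
\]
This is the blocking time of a lone update, and $\nu$ is the factor used in \cite{source}. Given $\F_k$, the increment $x_0^{k+1}-x_0^k$ is stochastically at least $V$. We can thus replace the increments by independent copies of $V$, from the last to the first, without raising the mean of any increasing function of $x_0^N$. This holds conditionally on $\F_0$, in either labelling.

When $\rho_1<1<\rho$, the cross queues grow without bound. We model this regime by \textit{saturated} nodes, which always have a cross packet waiting. Their completions in reduced time form stationary renewal processes with increments $S$, independent of each other and of the source. Equation \eqref{eq:step} still holds, and given $\F_k$ the increment now has exactly the law of $\tilde S$. We have obtained the following result.

\begin{theorem}
\label{th:floor}
If $\rho<1$, then $\Delta_N$ is stochastically at least $\Delta_N^\circ+V_1+\dots+V_N$. If $\rho_1<1$ and the nodes are saturated, then $\Delta_N$ has the law of $\Delta_N^\circ+\tilde S_1+\dots+\tilde S_N$. In both sums the terms are independent, and $V_k$, $\tilde S_k$ are copies of $V$, $\tilde S$. The same statements hold for $A_N$ and $T_N$.
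\end{theorem}

From now on $\rho<1$. By \eqref{eq:excess} and the mean $M/D/1$ waiting time,
\begin{equation}
\label{eq:delay}
\E[T_N]=\frac{\lambda_1b_1^2}{2(1-\rho_1)}+N(b_1+r)+X_N,
\end{equation}
where $X_N=\sum_{k<N}\E[e_0^k]\ge0$. The mean PAoI is larger by $1/\lambda_1$.

To compare with the AoI, note that FCFS gives $T_{N,0}\le T_{N,j}+t_j$ for $j\ge0$. Since $Y_1$ is independent of $T_{N,0}$, we have $\lambda_1\E[Y_1T_{N,1}]\ge\E[T_N]-2/\lambda_1$. By stationarity we also have
\[
\lambda_1\E[Y_0T_N]\le\lambda_1\E[Y_{-j}T_N]+j/\lambda_1 .
\]
Average this over $0\le j<J$. The average of $\lambda_1Y_{-j}$ has mean $1$ and variance $1/J$, and $\E[T_N^2]\le CN^2$ by \eqref{eq:tail}. So the result is at most $\E[T_N]+CN/\sqrt J+J/\lambda_1$. With $J=\lceil N^{2/3}\rceil$, \eqref{eq:meanage} yields
\begin{equation}
\label{eq:compare}
\E[T_N]-\lambda_1^{-1}\le\E[\Delta_N]\le\E[T_N]+CN^{2/3}.
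\end{equation}
To prove \eqref{eq:main}, it remains to show that $X_N=o(N)$.

\subsection{Formation of convoys}
\label{sec:convoy}

\paragraph{Non-constant $S$}
Choose $0<\sigma_0\le\sigma_1$ and $d>0$ such that $\Pp\{\sigma_0\le S\le\sigma_1\}>0$ and $\Pp\{S>\sigma_1+d\}>0$. We claim that there is $q>0$ such that, for every admissible $x$ and all $y<y'$,
\begin{equation}
\label{eq:shrink}
\Pp\{y'+R(y')-y-R(y)\le(y'-y-d)^+\}\ge q .
\end{equation}

By \eqref{eq:identity}, $R(y)>\sigma_1+d$ with probability at least $c$. On this event, condition on all arrival times and on the services begun before $y$. If $y+R(y)\ge y'$, the two points merge. Otherwise it suffices to obtain $R(y')\le\sigma_1$.

The proof of \eqref{eq:tail} applies conditionally to the services begun from $y$ on. Choose a constant $w$ at which that bound is at most $1/2$, and let $y''=\max\{y+R(y),\,y'-w\}$. With probability at least $1/2$ we have $y''+R(y'')\le y'$. Independently, with probability at least $c$, the first $\lceil w/\sigma_0\rceil$ services begun from $y''$ on have lengths in $[\sigma_0,\sigma_1]$. Any service in progress at $y'$ is then one of them, which proves \eqref{eq:shrink}.

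Two updates at distance at most $L$ therefore merge within $B=\lceil L/d\rceil$ hops with conditional probability at least $q^B$. They never separate again. Hence, for $j<n$ and $L\ge1$,
\begin{equation}
\label{eq:visits}
\E\big[\#\{k: 0<x_n^k-x_j^k\le L\}\big]\le Bq^{-B}\le e^{CL}.
\end{equation}

\paragraph{Constant $S$}
Here the bound \eqref{eq:shrink} is not uniform in $x$, because a long busy period preserves distances that are multiples of $b_2$. A weaker statement will suffice. Fix an integer $M\ge1$. Call $n$ \textit{exposed} if $0<x_n-x_{n-1}<uM$ and $x_n-x_j\ge u(n-j)$ for all $j<n-M$. We claim that
\begin{equation}
\label{eq:exposed}
\sum_{k\ge0}\Pp\{0\text{ is exposed at stage }k\}<\infty .
\end{equation}

Let $n$ be exposed and $B=\lceil2uM/b_2\rceil$. A hop moves each position by less than $b_2$. So throughout the next $B$ hops, $x_n-x_j\ge u(n-j)-C_M$ for all $j<n$. Consider one of these hops at which the gap $x_n-x_{n-1}$ lies in $(0,uM)$, and put $y=x_{n-1}-b_2/2$. The real length of $[y-z,y)$ is at most $(1+b_1/u)z+C_M$, and that of $[y,x_n)$ is at most $C_M$.

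By the Chernoff bound there is $w=w_M$ such that, with probability at least $1/2$, the work brought in $[y-z,y-w)$ is at most $z$ for all $z\ge w$. Independently, with probability at least $c_M$, the intervals $[y-w,y)$, $[y,x_{n-1})$ and $[x_{n-1},x_n)$ receive $0$, $1$ and $0$ packets. The single packet then finds the queue empty, so $R(x_{n-1})\ge b_2/2$. Either its service reaches $x_n$ and the two updates merge, or $R(x_n)=0$ and the gap shrinks by at least $b_2/2$.

Each exposed stage is thus followed by a merger within $B$ hops with conditional probability bounded away from zero. This gives \eqref{eq:exposed}.

\subsection{Age per hop}

Merging alone does not bound the excess, since a delayed convoy can delay a long chain of convoys behind it. We control all these chains together by an exponential potential. Fix a stage $k_0$, a set $I$ of non-positive indices and offsets $\phi_n$, both determined by $\F_{k_0}$. For $0<\theta\le\kappa/2$ and $k\ge k_0$, let
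\[
\Phi_k=\frac1\theta\log\sum_{n\in I}e^{\theta(x_n^k+\phi_n)},\qquad
p_n^k=e^{\theta(x_n^k+\phi_n-\Phi_k)},
\]
provided that $\Phi_{k_0}<\infty$. The weights $p_n^k$ sum to one. By \eqref{eq:tail} and \eqref{eq:excess}, $\E[e^{\theta R(x_n)}]\le1+\theta(r+e_n)+C\theta^2$. Jensen's inequality then gives
\begin{equation}
\label{eq:drift}
\E[\Phi_{k+1}-\Phi_k\mid\F_k]\le r+C\theta+\sum_{n\in I}p_n^ke_n^k .
\end{equation}

We also need a bound on distant updates. By \eqref{eq:x0}, $e^{\theta x^0_{-j}}\le\sum_{i\ge j}e^{\theta(t_{-i}+ib_1)}$. Since $v<\gamma$, we have $\lambda_1e^{\theta(b_1+v)}<\lambda_1+\theta$ for small $\theta>0$. Together with \eqref{eq:tail}, this gives
\begin{equation}
\label{eq:far}
\E\big[e^{\theta(x_{-j}^k+vj)}\big]\le C_\theta\, e^{Ck-c_\theta j},\quad j\ge0 .
\end{equation}
Summing over $j$ for one fixed $\theta$ and applying Jensen's inequality,
\begin{equation}
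\label{eq:envelope}
\E\Big[\sup_{j\ge0}\,(x_{-j}^k+vj)\Big]\le C(k+1).
\end{equation}

\paragraph{Sparse convoys}
Let $K(j)$ be the number of heads among the indices in $(-j,0]$ at stage $k_0\le N$. For $\ell$ larger than a suitable constant, put
\[
\Gamma=\sup_{j\ge0}\,\big(x_{-j}^{k_0}+uj+2\ell K(j)\big).
\]
We show that, for any admissible configuration at stage $k_0$,
\begin{equation}
\label{eq:sparse}
\E[x_0^N\mid\F_{k_0}]\le\Gamma+1+N\Big(r+C\,\frac{\log\ell}{\ell}\Big).
\end{equation}

Assume $\Gamma<\infty$. Let $I$ consist of the heads $0\ge h_0>h_1>\cdots$ at stage $k_0$. Take $\phi_{h_i}=-uh_i+\ell i$ and $\theta=2\ell^{-1}\log\ell$. Since $K(-h_i)=i$, we have $\Phi_{k_0}\le\Gamma+\theta^{-1}\log\sum_{i\ge0}\ell^{-2i}\le\Gamma+1$. Also $\Phi_N\ge x_{h_0}^N=x_0^N$.

At a stage $k\ge k_0$, call $i$ \textit{clear} if
\[
x_{h_i}^k-x_{h_l}^k\ge u(h_i-h_l)+\ell/2\quad\text{for all } l>i .
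\]
Every $j<h_i$ shares its position with some $h_l\le j$, $l>i$. So a clear $i$ satisfies \eqref{eq:clear} with $L=\ell/2$, and its excess is at most $Ce^{-c\ell}$. If $i$ is not clear, then $p^k_{h_i}\le\ell^{1-2(l-i)}p^k_{h_l}$ for some $l>i$. The total weight of such $i$ is at most $\sum_{j\ge1}\ell^{1-2j}\le2/\ell$. Summing \eqref{eq:drift} over $k$ proves \eqref{eq:sparse}.

\paragraph{Non-constant $S$}
Take $k_0=\lceil\sqrt N\rceil$ and $L=c\log N$, with $c$ so small that the bound in \eqref{eq:visits} is at most $N^{1/4}$. Let $H_n$ count the stages $k<k_0$ with $0<x_n^k-x_{n-1}^k\le L$. This sequence is stationary in $n$. By the maximal ergodic inequality, the event
\[
\sum_{-j<n\le0}H_n\le jk_0/L\quad\text{for all } j\ge1
\]
fails with probability at most $L\,\E[H_0]/k_0\le LN^{-1/4}$. The event belongs to $\F_{k_0}$.

A head at stage $k_0$ was a head at all earlier stages. At stage $k$, at most $(x_0^k-x_{-j}^k)/L$ indices in $(-j,0]$ have a gap above $L$. Moreover $x_{-j}^k\ge t_{-j}$. On the above event, averaging over $k<k_0$ therefore gives
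\[
LK(j)\le x_0^{k_0}-t_{-j}+j .
\]
Choose $\ell=\eta L$, where $u+2\eta(1+2/\lambda_1)=v$. Then
\begin{align*}
\Gamma\le{}&2\eta x_0^{k_0}+2\eta\sup_{j\ge0}\,(-t_{-j}-2j/\lambda_1)\\
&+\sup_{j\ge0}\,(x_{-j}^{k_0}+vj).
\end{align*}
The three terms are non-negative. The middle one involves the maximum of a random walk with negative drift and has finite mean. The other two have mean $O(\sqrt N)$ by \eqref{eq:envelope}.

We apply \eqref{eq:sparse} on the event, and the bound $\E[x_0^N\mid\F_{k_0}]\le x_0^{k_0}+CN$ on its complement. This yields
\begin{equation}
\label{eq:rate}
X_N=O\Big(N\,\frac{\log\log N}{\log N}\Big).
\end{equation}

\paragraph{Constant $S$}
Take $k_0=0$, $I=\{n\le0\}$, $\phi_n=-vn$, a small $\theta$ and an integer $M$. Then $\E[\Phi_0]<\infty$ by \eqref{eq:far}, and $\Phi_k\ge x_0^k\ge0$. All members of a convoy have the same excess, and their total weight is at most $(1-e^{-\theta v})^{-1}$ times that of the head. Let $J=\lceil C_\theta N\rceil$, with $C_\theta$ large. At a stage $k<N$, each head $h\le0$ falls under one of four cases.
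\begin{itemize}
\item[C1:] $x_h-x_j<u(h-j)$ for some $j<h-M$. Then $p_h\le e^{-\theta(v-u)(h-j)}p_j$. These convoys have total weight at most $C_\theta e^{-\theta(v-u)M}$.
\item[C2:] C1 fails and $x_h-x_{h-1}\ge uM$. Then \eqref{eq:clear} holds with $L=uM$, and $e_h\le Ce^{-cM}$.
\item[C3:] $h$ is exposed and $h\le-J$. By \eqref{eq:far} and the choice of $J$, the mean total weight of these convoys is exponentially small in $N$.
\item[C4:] $h$ is exposed and $h>-J$. For any $k_1$, the mean number of stages at which such a head exists is at most $k_1+J\sum_{k\ge k_1}\Pp\{0\text{ is exposed at stage }k\}$. By \eqref{eq:exposed}, this mean is $o(N)$.
\end{itemize}
Summing \eqref{eq:drift} over $k$ gives
\[
\limsup_{N\to\infty}X_N/N\le C\theta+C_\theta e^{-\theta(v-u)M}+Ce^{-cM}.
\]
Letting $M\to\infty$ and then $\theta\to0$ shows that $X_N=o(N)$. With \eqref{eq:delay}, \eqref{eq:compare} and \eqref{eq:rate}, this proves the main result.

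\begin{theorem}
\label{th:limit}
In the model of Section~\ref{sec:model} with $\rho<1$, each of $\E[\Delta_N]$, $\E[A_N]$ and $\E[T_N]$ equals
\[
N\big(b_1+\tfrac12\lambda_2\E[S^2]\big)+o(N).
\]
If $S$ is not constant, the remainder is $O(N\log\log N/\log N)$.
\end{theorem}

\subsection{Batching at the source}

Let the source divide the updates into groups of $m$ consecutive ones, with an independent uniform offset. It releases each group, in order, when its last update is generated. Time stamps are unchanged. Denote the resulting AoI by $\Delta_N^{(m)}$.

Use the age labelling, and replace $t_j$ in \eqref{eq:x0} by the release time of update $j$, which is at most $t_{j+m}$. Then $x^0$ is admissible and constant on each group, so $K(j)\le j/m+1$ at stage $0$. With $\ell=(v-u)m/2$,
\[
\Gamma\le2\ell+\sup_{i\ge0}\,\big(t_{m-i}+(b_1+v)i\big).
\]
This has mean at most $Cm$, because $b_1+v<1/\lambda_1$. For large $m$, \eqref{eq:excess} and \eqref{eq:sparse} give
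\begin{equation}
\label{eq:batch}
0\le\E[\Delta_N^{(m)}]-N(b_1+r)\le C\Big(m+N\frac{\log m}{m}\Big).
\end{equation}

We now return to immediate release, with $t_0=0$, and bound $X_N$ from below. Let $S$ be exponential, and take $b_2=1$ as the time unit. Then $r+e_n$ is the probability that update $n$ is blocked, so $0\le e_n\le1-\rho_2$. For $M\ge1$ put $D_k=x_M^k-x_0^k\ge0$. By stationarity $\E[D_k]=\gamma M$, and
\begin{equation}
\label{eq:D}
D_{k+1}-D_k=e_M^k-e_0^k+\xi_k,
\end{equation}
where the $\xi_k$ are martingale differences with bounded fourth moments.

\paragraph{Updates that stay apart cause excess}
We claim that there is a constant $C_1$ such that
\begin{equation}
\label{eq:push}
\Pp\{D_N>0\}\ge\tfrac14,\ \ N\ge C_1M^2
\ \Longrightarrow\ X_N\ge\frac{N}{2C_1M}.
\end{equation}
Take a block of $B=C_1M^2$ hops within the first $N$, with $C_1$ a large integer. Suppose that $X_k$ grows by at most $M$ over this block. By \eqref{eq:shrink},
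\[
\E[\xi_k^2\mid\F_k]\ge qd^2\,\mathbf{1}\{D_k\ge d\}-e_M^k-e_0^k .
\]
We have $\Pp\{D_k>0\}\ge1/4$ for all $k\le N$. By \eqref{eq:visits}, the mean number of stages with $0<D_k<d$ is bounded. Hence the sum $Z$ of the $\xi_k$ over the block satisfies
\[
\E[Z^2]\ge qd^2(B/4-C)-2M\ge cB .
\]
Burkholder's inequality gives $\E[Z^4]\le CB^2$, and H\"older's inequality then gives $\E|Z|\ge c\sqrt B$. But \eqref{eq:D} gives $\E|Z|\le2\gamma M+2M$, a contradiction for large $C_1$. So each of the $\lfloor N/B\rfloor$ disjoint blocks adds more than $M$, which proves \eqref{eq:push}.

\paragraph{A large convoy is hard to catch}
Fix $k_0\le N$ and a large integer $m$. Let $G$ be the event that $x_{-m}^{k_0}=x_0^{k_0}$ and $D_{k_0}\ge am/2$. We claim that
\begin{equation}
\label{eq:catch}
m^2\,\Pp\{G,\ D_N=0\}\le CX_N+CNe^{-cm}.
\end{equation}
Put $f(z)=((am/2-z)^+)^2$, and work on $G$ at a stage $k\ge k_0$.

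If $0<D_k\le3am/4$, the interval $[x_0^k,x_M^k)$ brings at least the work of a real interval of length $D_k+mb_1$. The mean of this work exceeds $D_k$ by at least $(1-\rho_2)am/4$. By the Chernoff bound, update $M$ is blocked with probability at least $1-e^{-cm}$. Hence $e_M^k\ge(1-\rho_2)/2$ and $e_M^k\ge e_0^k-e^{-cm}$. Since $-am\le f'\le0$ and $f''\le2$, the conditional mean increment of $f(D_k)$ is at most $ame^{-cm}+C\le Ce_M^k$.

If $D_k>3am/4$, this increment is at most $Ce^{-cm}$ by \eqref{eq:tail}. If $D_k=0$, it is zero. We sum over $k$, and use $f(D_{k_0})=0$ and $f(0)=a^2m^2/4$, to get \eqref{eq:catch}.

\paragraph{Combining the two estimates}
Let $1/2<\alpha<2-\sqrt2$, and suppose that $X_k\le k^\alpha$ for all large $k$. As $m\to\infty$, take
\begin{gather*}
k_0=\lceil C_2m^{1/(1-\alpha)}\rceil,\qquad M=\lceil C_3k_0^\alpha\rceil,\\
N=\lfloor(\epsilon m^2)^{1/\alpha}\rfloor,
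\end{gather*}
with $C_2,C_3$ large and $\epsilon$ small. For this range of $\alpha$, the ratios $k_0/m^2$, $M/m$, $N/k_0$ and $N/M^2$ all tend to infinity.

For large $C_2$ we have $k_0/(2C_1m)>k_0^\alpha$. So \eqref{eq:push}, applied with $(k_0,m)$ in place of $(N,M)$, forces $\Pp\{x_{-m}^{k_0}=x_0^{k_0}\}>3/4$. Next, \eqref{eq:D} gives $\E|D_{k_0}-D_0|\le Ck_0^\alpha$, and $D_0/M\to\gamma$ almost surely. For large $C_3$ it follows that $\Pp\{D_{k_0}\ge\gamma M/2\}\ge3/4$. Hence $\Pp\{G\}\ge1/2$.

Since $X_N\le\epsilon m^2$, \eqref{eq:catch} now gives $\Pp\{D_N>0\}\ge1/4$ for small $\epsilon$. By \eqref{eq:push}, $X_N$ is then at least of order $m^{2/\alpha-\alpha/(1-\alpha)}$. This exponent exceeds $2$ because $\alpha<2-\sqrt2$, which contradicts $X_N\le\epsilon m^2$.

Therefore $X_N>N^\alpha$ for infinitely many $N$. As $\alpha$ can be taken arbitrarily close to $2-\sqrt2$, \eqref{eq:delay}, \eqref{eq:compare} and \eqref{eq:batch} give the last result.

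\begin{theorem}
\label{th:batch}
In the model of Section~\ref{sec:model}, let $\rho<1$ and $m=\lceil\sqrt{N\log N}\,\rceil$. Then
\[
\E[\Delta_N^{(m)}]=N(b_1+r)+O(\sqrt{N\log N}).
\]
If $S$ is exponential, then for every $\alpha<2-\sqrt2\approx0.586$ there are infinitely many $N$ with
\[
\E[\Delta_N]-\E[\Delta_N^{(m)}]>N^\alpha .
\]
\end{theorem}

\section{Selected numerical results}
\label{sec:num}

Table~\ref{tab:num} evaluates the closed forms for $b_1=b_2=1$, exponential $S$ and $\rho=0.9$. As in \cite{source}, $p=\lambda_1/(\lambda_1+\lambda_2)$ is the share of priority traffic. No simulation is involved. The first-node values follow from Cobham's formula \cite{cobham}, which gives the mean wait as $(\lambda_1b_1^2/2+r)/(1-\rho_1)$. The part due to blocking is $r/(1-\rho_1)$.

\begin{table}[t]
\centering
\caption{First node against the long-path limit, $\rho=0.9$}
\label{tab:num}
\begin{tabular}{ccccc}
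\hline
 & \multicolumn{2}{c}{\textbf{First node}} & \multicolumn{2}{c}{\textbf{Limit per hop}}\\
$p$ & Blocking & Delay & Blocking & AoI\\
\hline
0.1 & 0.890 & 1.940 & 0.81 & 1.81\\
0.3 & 0.863 & 2.048 & 0.63 & 1.63\\
0.5 & 0.818 & 2.227 & 0.45 & 1.45\\
0.7 & 0.730 & 2.581 & 0.27 & 1.27\\
0.9 & 0.474 & 3.605 & 0.09 & 1.09\\
\hline
\end{tabular}
\end{table}

Treating every node as a fresh Poisson priority queue predicts that the age per hop rises with $p$, whereas the true limit falls. At $p=0.9$ the prediction is more than three times too large.

To see the jump in \eqref{eq:main}, keep $\rho_2=0.09$ and raise $\rho_1$ from $0$ towards $0.91$. The mean blocking at the first node rises continuously from $0.09$ to the saturated value $1$. The limiting blocking per hop stays at $0.09$ over the whole range.

The bound \eqref{eq:rate} guarantees only slow convergence. On a short path, $N$ times the last column should be read as a lower bound on the mean AoI, by Theorem~\ref{th:floor}.

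\section{Conclusions}
\label{sec:concl}

We have found the limiting AoI, PAoI and delay per hop of fixed-length priority updates on a line with light-tailed, one-hop Poisson cross traffic. At every stable load the limit is the mean per-hop delay of a lone update, and it jumps when the nodes saturate. For exponential cross service, releasing the same updates later can make the monitor's information fresher.

We have not determined the order of the remainder $X_N$. For exponential $S$, it exceeds $N^{0.58}$ infinitely often and is $O(N\log\log N/\log N)$. Whether batching wins for all large $N$, and for other service distributions, is open. So are the limits for updates of random length and for cross traffic that stays on the path for several hops.

\end{document}
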